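\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\db}{\overline{\delta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Necessary and Sufficient Gain Conditions for a Multivariable Fixed-Time Disturbance Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the exact stability region is determined for a multivariable fixed-time disturbance observer with unit-vector injection and scalar gains. The disturbance is bounded, and the norm of its derivative is at most $\db$. First, a Lyapunov function is constructed that remains valid up to the stability boundary. Then, it is proved that in every dimension $n\ge2$ the observer is fixed-time stable if and only if $\beta>\db$, $\alpha>\sqrt{\beta+\db}-\sqrt{\beta-\db}$ and $1<p<q$. Here $\alpha$ and $\beta$ are the gains of the square-root and discontinuous terms, and $p$ and $q$ are the highest powers in the two injections. The same two gain inequalities characterize finite-time stability of the multivariable super-twisting algorithm for $n\ge2$. Finally, the worst-case convergence time is determined by an explicit integral, up to a factor that depends only on $q$ and the relative gain margin.
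\end{abstract}

\begin{IEEEkeywords}
Fixed-Time Disturbance Observer, Multivariable Super-Twisting Algorithm, Exact Stability Region, Implicit Lyapunov Function.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{isturbance} observers supply a controller with estimates of forces that its model omits, such as the wind and payload forces on a quadrotor. Sliding mode observers can make the estimate exact after a time that is bounded independently of the initial error. Since large gains amplify noise and chattering, it is important to know how small the gains of such an observer may be.

Existing results can be divided into scalar and multivariable ones. For the scalar super-twisting algorithm \cite{levant}, let $\alpha$ be the gain of the square-root term, $\beta$ the gain of the discontinuous term, and $\db$ the bound on the disturbance derivative. Strict Lyapunov functions are given in \cite{osorio}, and computer-certified ones in \cite{zapf}. In \cite{sh17}, the conditions $\beta>\db$ and $\alpha>\sqrt{\beta+\db}$ are shown to be sufficient. In \cite{sh18,fomichev}, necessary and sufficient criteria are obtained from a worst-case trajectory in the phase plane. Fixed-time convergence is achieved by adding terms of higher degree \cite{cruz,moreno}. In \cite{predef}, explicit upper and lower convergence time bounds are derived for scalar differentiators whose two injections are generated by a single function.

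The multivariable algorithm with unit-vector injection is introduced in \cite{nagesh} and generalized in \cite{lopez,rios}. Designs based on linear matrix inequalities are developed in \cite{geromel}, and their conservatism has recently been reduced in \cite{nunes}. Several of these works allow matrix gains or uncertain input matrices, which are not considered here, but their stability conditions are only sufficient. The closest work is that of Xu \emph{et al.} \cite{xu}, where a multivariable fixed-time disturbance observer (FxTDO) is combined with model predictive control of a quadrotor. Theorem~1 of \cite{xu} states that, if $\beta>\db$ and the highest powers satisfy $q=2p-1>1$, the observer is fixed-time stable for a sufficiently large first gain $L_1$. The threshold on $L_1$ is an unevaluated maximum over the error space, and the time bound contains unevaluated constants.

\textbf{Motivations:} To the best of the author's knowledge, no exact gain condition is available in dimension two or more, either for the FxTDO or for the multivariable super-twisting algorithm. The phase plane method does not apply, because a vector error can circle the origin without crossing it. Moreover, homogeneous approximations describe the FxTDO only near zero and near infinity, so they do not decide whether the added terms destabilize it in between. Both difficulties are resolved here by one Lyapunov function. The contributions are the following.
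\begin{enumerate}
\item For $n\ge2$, the FxTDO is proved to be fixed-time stable if and only if
\begin{equation}\label{C}
\beta>\db,\qquad \alpha>\sqrt{\beta+\db}-\sqrt{\beta-\db},
\end{equation}
and $1<p<q$. The values of the other gains do not enter this condition.
\item Condition \eqref{C} is shown to give finite-time stability for all continuous nondecreasing injection magnitudes that dominate the super-twisting ones, the first vanishing at zero. For the super-twisting algorithm itself with $n\ge2$, it is also necessary.
\item Explicit upper and lower bounds on the worst-case convergence time of the FxTDO are obtained on its whole stability region. Any deadline can then be met without increasing $\alpha$ or $\beta$.
\end{enumerate}

Section II states the model and the objective. Section III constructs the Lyapunov function and proves the results. Section IV applies them to published gains, and Section V gives the conclusion.

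\section{Model and Estimation Objective Statement}
Consider the system
\begin{equation}\label{plant}
\dot z=\bm T+f_d,\qquad z\in\mathbb R^n,
\end{equation}
where $z$ is measured without noise, $\bm T$ is a known input and $f_d$ is the disturbance. For the quadrotor in \cite{xu}, $n=3$ and $z$ is the linear momentum. Constants $\delta,\db>0$ are fixed throughout.

\begin{Ass}\label{A}
The disturbance $f_d$ is of class $C^1$, with $\|f_d(t)\|\le\delta$ and $\|\dot f_d(t)\|\le\db$ for all $t\ge0$, in the Euclidean norm.
\end{Ass}

With $x=z-\hat z$ and $\lceil x\rfloor^\nu=\|x\|^{\nu-1}x$, the FxTDO is
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat z}&=\hat f_d+\bm T+L_1\big(k_1\lceil x\rfloor^{1/2}+k_1'x+k_1''\lceil x\rfloor^{p}\big),\\
\dot{\hat f}_d&=L_2\big(k_2\lceil x\rfloor^{0}+k_2'x+k_2''\lceil x\rfloor^{q}\big),
\end{aligned}
\end{equation}
where $p,q\ge1$. The observer of \cite{xu} is the case $p=1/(1-d_\infty)$, $q=(1+d_\infty)/(1-d_\infty)$ with $0<d_\infty<1$.

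Let $v=f_d-\hat f_d$, $r=\|x\|$ and $u=x/r$. The error dynamics are
\begin{equation}\label{err}
\dot x=v-a(r)u,\qquad \dot v=-b(r)u+\dot f_d,
\end{equation}
with
\begin{equation}\label{ab}
a(r)=L_1(k_1r^{1/2}+k_1'r+k_1''r^p),\qquad b(r)=L_2(k_2+k_2'r+k_2''r^q).
\end{equation}
Solutions are taken in the sense of Filippov \cite{filippov}. Thus, at $x=0$, the term $a(r)u$ is zero and $b(r)u$ ranges over the closed ball of radius $b(0)$.

System \eqref{err} is called \emph{finite-time stable} if the origin is Lyapunov stable, uniformly in $f_d$, and every solution, for every $f_d$ satisfying Assumption~\ref{A}, vanishes from some finite time on. Let $\overline T\in[0,\infty]$ be the supremum of these convergence times over all initial errors, disturbances and solutions. The system is \emph{fixed-time stable} if, in addition, $\overline T<\infty$. The objective is to find all parameters for which this holds, and to estimate $\overline T$.

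Two other forms of \eqref{C} will be used. For $\alpha,\beta>0$, define
\begin{equation}\label{star}
\alpha_0=\min\Big\{\alpha,\sqrt{2\db}\Big\},\qquad
\beta_*=\frac{\alpha_0^2}{4}+\frac{\db^2}{\alpha_0^2}\ge\db,\qquad
D(\alpha,\beta)=\begin{cases}\beta,&\alpha^2\ge2\beta,\\ \alpha\sqrt{\beta-\alpha^2/4},&\alpha^2<2\beta.\end{cases}
\end{equation}
Since $\beta_*\pm\db=(\db/\alpha_0\pm\alpha_0/2)^2$, the function $\sqrt{\beta+\db}-\sqrt{\beta-\db}$, which decreases strictly on $[\db,\infty)$, equals $\alpha_0$ at $\beta_*$. If $\alpha_0<\alpha$, then $\beta_*=\db$. Also, $D$ increases strictly in $\beta$, and $D(\alpha,\beta_*)=\db$. Hence
\begin{equation}\label{equiv}
\eqref{C}\iff\beta>\beta_*\iff\db<D(\alpha,\beta).
\end{equation}

\section{Exact Design of the Fixed-Time Disturbance Observer}
This section has three steps. First, a Lyapunov function is built for the super-twisting algorithm with gains on the boundary of \eqref{C}. Then, it is extended to all larger monotone injections. Finally, the resulting condition is shown to be necessary for \eqref{obs}.

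\subsection{Related Lemmas}
The first lemma is Descartes' rule of signs for real exponents.

\begin{Lem}\label{L1}\cite{jameson}
Let $\nu_1<\dots<\nu_N$, and let $c_1,\dots,c_N$ be nonzero real numbers. The number of positive zeros of $\sum_k c_kr^{\nu_k}$, counted with multiplicity, is at most the number of sign changes in $c_1,\dots,c_N$.
\end{Lem}

The Lyapunov function will have a sublevel set of the form $\|v-\mu\eta(r)u\|\le R(r)$. To define $\eta$ and $R$, fix $0<\mu\le1$, write $s=\sqrt r$ and $\sigma=1-s$, and set
\begin{equation}\label{eta}
\eta(r)=r\Big(1+\tfrac16\max\{\sigma,0\}^3\Big),\qquad m(r)=2s-\eta,\qquad g_0(r)=1+\mu^2(1-\eta'm).
\end{equation}
A prime on a function denotes its derivative. The function $\eta$ is $C^1$, and $\eta'\le\eta/r$ because $\eta/r$ is nonincreasing. On $[0,1]$,
\[
\eta'=1+\tfrac16\sigma^2\big(\sigma-\tfrac32s\big),\qquad m=1-\sigma^2-\tfrac16s^2\sigma^3,
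\]
and therefore
\begin{equation}\label{elem}
1-\tfrac14s\sigma\le\eta'\le1+\tfrac16\sigma^2,\qquad s-\eta\ge\tfrac56s\sigma,\qquad s\le m\le1-\sigma^2.
\end{equation}
In particular, $0\le\eta'm\le1$ and $g_0\ge1$ on $[0,1]$. On $[1,\infty)$, one has $\eta=r$, $m=1-\sigma^2$ and $g_0=1+\mu^2\sigma^2$.

On $[0,1]$, define $R$ by solving backward
\begin{equation}\label{ode}
R'=-\max\{g_0/R,\ \mu\eta'\},\qquad R(1)=1.
\end{equation}
The solution exists on $[0,1]$, since for $R\ge1$ the right side is negative, bounded and Lipschitz in $R$. Put $S=R^2$ on $[0,1]$ and $S(r)=1-2\int_1^rg_0$ for $r\ge1$. Then $S$ is $C^1$, and $g:=-S'/2\ge1$. Thus $S$ has a unique zero $r_*\in(1,3/2]$, and
\begin{equation}\label{S}
S\ge3-2r\ \text{ on }[0,1],\qquad S\le3-2r\ \text{ on }[1,\infty).
\end{equation}
Extend $R=\sqrt S$ to $[0,r_*]$. Since $\mu\eta'R\le1\le g_0$ on $[1,r_*]$,
\begin{equation}\label{g}
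g=\max\{g_0,\ \mu\eta'R\}\quad\text{on }[0,r_*].
\end{equation}
Finally, let
\[
S_0=S(0),\qquad j=\mu(2r\eta'-\eta),\qquad E_0=R^2+2rg,\qquad \Delta=S_0-E_0.
\]

\begin{Lem}\label{L2}
On $(0,r_*]$, one has $j>0$, $g\le1+\frac43\mu$, and
\begin{align}
\eta'R^2+g_0m&\ge2R,\label{P1}\\
E_0-jR&\ge2,\label{P2}\\
\Delta^2/(8j)&\le\mu(m-s/2).\label{P3}
\end{align}
\end{Lem}

\textbf{Proof:} \emph{Case $0<r\le1$.} Let $\bar R=2-\eta$. By \eqref{elem},
\[
\eta'(\bar R+m)=2\eta'(1+s-\eta)\ge2\big(1-\tfrac14s\sigma\big)\big(1+\tfrac56s\sigma\big)\ge2 .
\]
Hence $\eta'\bar R-1\ge1-\eta'm\ge0$, which gives
\begin{equation}\label{cmp}
\max\{g_0,\ \mu\eta'\bar R\}\le1+\mu(\eta'\bar R-1)\le\eta'\bar R.
\end{equation}
By \eqref{ode} and \eqref{cmp}, $R-\bar R$ is nondecreasing wherever it is positive. It vanishes at $r=1$, so $R\le\bar R\le2-r$. Since $0\le\sigma\le1-r$, one has $\eta'\bar R\le(1+\sigma^2/6)(2-r)\le1+\frac43(1-r)$. Then \eqref{g} and \eqref{cmp} yield
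\begin{equation}\label{gb}
0\le g-1\le\tfrac43\mu(1-r).
\end{equation}

As $g_0\ge1$ and $m\ge0$, inequality \eqref{P1} follows from
\[
(R-1)^2\ge\sigma^2\Big[1+\tfrac16s^2\sigma+\tfrac16\big(\tfrac52s-1\big)R^2\Big].
\]
After division by $R^2$, the left side increases and the right side does not increase in $R\ge1$. By \eqref{S}, it suffices to take $R^2=3-2s^2$. For this value,
\[
(R-1)^2=\frac{4\sigma^2(1+s)^2}{(R+1)^2}\ge\frac8{15}\sigma^2(1+s)^2,
\]
because $(\sqrt3+1)^2<15/2$, and the bracket equals $\frac12+\frac54s+\frac12s^2-s^3$. Moreover,
\[
\tfrac8{15}(1+s)^2-\big(\tfrac12+\tfrac54s+\tfrac12s^2-s^3\big)=\tfrac1{60}\big(2-11s+2s^2+60s^3\big)\ge0,
\]
since $1+1+60s^3\ge3\sqrt[3]{60}\,s\ge11s$. This proves \eqref{P1}.

Next, $j=\mu r\big(1+\frac16\sigma^2(1-4s)\big)$ and $\sigma^2(1-4s)+\frac14=(s-\frac12)^2(5-4s)\ge0$. Therefore
\[
\tfrac{23}{24}\mu r\le j\le r(1+\sigma^2),\qquad jR\le(1+\sigma^2)\big(1-(1-r)^2\big)\le1.
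\]
Since $E_0\ge3$ by \eqref{S}, inequality \eqref{P2} follows.

By \eqref{gb}, $\Delta=2\int_0^r(g-1)-2r(g(r)-1)$ is the difference of two numbers in $[0,\frac43\mu r(2-r)]$. The function $s(2-s^2)^2$ is maximal on $[0,1]$ at $s^2=2/5$, where it is less than $2$. Thus
\[
\frac{\Delta^2}{8j}\le\frac{16}{69}\mu s\cdot s(2-s^2)^2\le\frac{\mu s}2\le\mu\Big(m-\frac s2\Big).
\]

\emph{Case $1\le r\le r_*$.} Here $1\le s\le5/4$, $j=\mu r$, and $g=1+\mu^2\sigma^2\le1+\mu/16$ is increasing. By \eqref{S}, $1-R\ge(1-R^2)/2\ge r-1\ge|\sigma|$. Hence $R^2+g_0m-2R\ge(1-R)^2-\sigma^2\ge0$, which is \eqref{P1}.

Further, $E_0\ge1-2(r-1)g+2rg\ge3$ and $jR\le r\sqrt{3-2r}\le1$, which gives \eqref{P2}.

Finally, $E_0\le3+2r(g-1)\le3+\mu$, while $3\le S_0\le3+\frac43\mu$ by \eqref{gb}. So $|\Delta|\le\frac43\mu$ and $\Delta^2/(8j)\le2\mu/9$. Since $m-s/2=s(3/2-s)\ge1/4$, inequality \eqref{P3} holds. \eop

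The next lemma generates a function by dilating one level set, as in the implicit Lyapunov function method \cite{ilf}. A piecewise construction for the scalar algorithm appears in \cite{sh17}. Properties \eqref{U3} and \eqref{U4} are the ones that will allow the injections to be enlarged.

\begin{Lem}\label{L3}
For $0<\mu\le1$ and $n\ge1$, there is a continuous function $U(x,v)$ on $\mathbb R^n\times\mathbb R^n$, of class $C^1$ for $x\ne0$, such that
\begin{equation}\label{U1}
\max\{r,\tfrac12\|v\|^2\}\le U\le\|v\|^2+2(1+\mu^2)r
\end{equation}
and, for $x\ne0$,
\begin{gather}
\nabla_xU\tr(v-2\mu\sqrt r\,u)-(1+\mu^2)\nabla_vU\tr u+2\mu\|\nabla_vU\|\le0,\label{U2}\\
\nabla_xU\tr u\ge0,\label{U3}\\
\nabla_vU\tr u\ge v\tr u-\tfrac32\mu\sqrt r.\label{U4}
\end{gather}
\end{Lem}

\textbf{Proof:} Let $w=v-\mu\eta(r)u$, with $w=v$ at $x=0$, and define
\[
\Phi(x,v)=\tfrac12\big(\|w\|^2-S(r)\big),\qquad \Sigma=\{\Phi=0\}.
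\]
On $\Sigma$, one has $r\le r_*$ and $\|w\|=R$. At a point of $\Sigma$ with $x\ne0$, put $y=w\tr u\in[-R,R]$. Then
\begin{equation}\label{grad}
\nabla_v\Phi=w,\qquad \nabla_x\Phi=(g-\mu\eta'y)u-\frac{\mu\eta}{r}(w-yu),
\end{equation}
and, by \eqref{P2},
\[
E:=2x\tr\nabla_x\Phi+v\tr\nabla_v\Phi=E_0-jy\ge2.
\]

For $(x,v)\ne0$, the function $\lambda\mapsto\Phi(x/\lambda^2,v/\lambda)$ is positive for small $\lambda>0$ and tends to $-S_0/2$ as $\lambda\to\infty$. Its derivative at each zero is negative: it equals $-E/\lambda$ if $x\ne0$, and the case $x=0$ is immediate. It therefore has exactly one zero $\lambda(x,v)$, where it changes sign. The sign change and the continuity of $\Phi$ make $\lambda(x,v)$ continuous. By the implicit function theorem, it is $C^1$ for $x\ne0$.

Define $U=S_0\lambda(x,v)^2/2$ and $U(0,0)=0$. Then $U(\kappa^2x,\kappa v)=\kappa^2U(x,v)$ for $\kappa>0$. Each of \eqref{U1}--\eqref{U4} is invariant under this dilation, so it suffices to verify them on $\Sigma$. There, $U=S_0/2$ and, for $x\ne0$, $\nabla U=(S_0/E)\nabla\Phi$.

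On $\Sigma$, $r\le3/2\le S_0/2$. By \eqref{g}, $R+\mu\eta$ is nonincreasing, so $\|v\|\le R+\mu\eta\le\sqrt{S_0}$. Conversely, $R\le\|v\|+\mu\eta$ and $\eta^2\le\frac32r$ give
\[
S_0=R^2+2\int_0^rg\le2\|v\|^2+3\mu^2r+2\big(1+\tfrac43\mu\big)r\le2\|v\|^2+4(1+\mu^2)r.
\]
This proves \eqref{U1}, and with it continuity at the origin.

Since $v-2\mu su=w-\mu mu$ and $\eta/r\ge\eta'$, the left side of \eqref{U2}, multiplied by $E/S_0$, equals
\begin{align*}
&(g-\mu\eta'y)(y-\mu m)-\frac{\mu\eta}r(R^2-y^2)-(1+\mu^2)y+2\mu R\\
&\qquad\le(g-g_0)(y-\mu m)-\mu\big(\eta'R^2+g_0m-2R\big).
\end{align*}
If $g=g_0$, the last expression is nonpositive by \eqref{P1}. Otherwise $g=\mu\eta'R>g_0$. The expression is then largest at $y=R$, where it equals $-(1-\mu)^2R$. This proves \eqref{U2}.

Inequality \eqref{U3} follows from \eqref{g} and \eqref{grad}. Finally, $E\ge2$ and \eqref{P3} give
\[
\nabla_vU\tr u-y=\frac{\Delta y+jy^2}{E}\ge-\frac{\Delta^2}{8j}\ge-\mu\Big(m-\frac s2\Big).
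\]
As $v\tr u=y+\mu\eta$ and $m+\eta=2s$, this is \eqref{U4}. \eop

\subsection{Observer Design with Monotone Injections}
In this subsection, $a$ and $b$ need not have the form \eqref{ab}, and no relation between them is imposed.

\begin{Thm}\label{T1}
Let $n\ge1$, and let $\alpha,\beta$ satisfy \eqref{C}. Let $a,b$ be continuous and nondecreasing on $[0,\infty)$, with
\[
a(0)=0,\qquad a(r)\ge\alpha\sqrt r,\qquad b(r)\ge\beta .
\]
Then, under Assumption~\ref{A}, system \eqref{err} is finite-time stable. With $K(r)=a(r)^2+6rb(r)$, the convergence time of each solution is at most the finite Stieltjes integral
\begin{equation}\label{time}
21\int_0^{\rho_0}\frac{dK(\rho)}{a(\rho)\,(b(\rho)-\beta_*)},
\end{equation}
where $\rho_0$ is defined by $2K(\rho_0)=\|v(0)\|^2+2\|x(0)\|\,b(\|x(0)\|)$.
\end{Thm}

\textbf{Proof:} \emph{Step 1: Lyapunov function.} Let $c=\db/\alpha_0$ and $\mu=\alpha_0^2/(2\db)\in(0,1]$. Then
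\[
2\mu c=\alpha_0,\qquad 2\mu c^2=\db,\qquad c^2(1+\mu^2)=\beta_*.
\]
With $U$ from Lemma~\ref{L3}, put $V_0(x,v)=U(c^2x,v)$ and add an integral of Lur'e--Postnikov type:
\[
V(x,v)=V_0(x,v)+\int_0^r\big(b(\rho)-\beta_*\big)\,d\rho.
\]
By \eqref{equiv} and \eqref{U1},
\begin{equation}\label{Vb}
\max\{c^2r,\tfrac12\|v\|^2\}\le V\le\|v\|^2+2rb(r).
\end{equation}
For $x\ne0$, the derivative along \eqref{err} is
\begin{align*}
\dot V={}&\Big[\nabla_xV_0\tr(v-\alpha_0\sqrt r\,u)+\nabla_vV_0\tr(\dot f_d-\beta_*u)\Big]\\
&-(a-\alpha_0\sqrt r)\,\nabla_xV_0\tr u+(b-\beta_*)\big(v\tr u-a-\nabla_vV_0\tr u\big).
\end{align*}
The bracket is nonpositive by \eqref{U2}, evaluated at $(c^2x,v)$ and multiplied by $c^2$. The second term is nonpositive by \eqref{U3}. By \eqref{U4}, $v\tr u-\nabla_vV_0\tr u\le\frac34\alpha_0\sqrt r\le\frac34a$. Hence
\begin{equation}\label{Vdot}
\dot V\le-\tfrac14G(r),\qquad G(r):=a(r)\big(b(r)-\beta_*\big).
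\end{equation}

At a time with $x=0$ and $v\ne0$, one has $\dot x=v\ne0$, so such times are isolated. Since $V$ is continuous, \eqref{Vdot} can be integrated over every interval on which $(x,v)\ne0$. Consequently, $V$ is nonincreasing along all solutions, and no solution leaves the origin. By \eqref{Vb}, solutions are bounded and exist for all $t\ge0$, and the origin is uniformly Lyapunov stable.

\emph{Step 2: Time spent between two levels.} Fix $\ell>0$, let $I_\ell$ be the time interval on which $\ell<V\le2\ell$, and define $\rho$ by $2K(\rho)=\ell$. Consider the locally Lipschitz function
\[
J=\min\{r,\rho\}\,u\tr v,
\]
which satisfies $|J|\le2\rho\sqrt\ell$ on $I_\ell$. Recall that $\|\dot f_d\|\le\db\le b$. At almost every time in $I_\ell$ with $r\le\rho$, the derivative of $J$ is that of $x\tr v$, so by \eqref{Vb}
\[
\dot J=\|v\|^2-a\,u\tr v-rb+x\tr\dot f_d\ge\tfrac12\|v\|^2-\tfrac12a^2-2rb\ge\tfrac12\big(V-K(r)\big)\ge\frac\ell4.
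\]
For $r>\rho$,
\[
\dot J=\rho\Big(\frac{\|v\|^2-(u\tr v)^2}{r}-b+u\tr\dot f_d\Big)\ge-2\rho\,b(r).
\]
Both $G$ and $G/b$ are nondecreasing, and $2\rho b(\rho)\le\ell/6$. Thus $\ell/4+2\rho b(r)\le\frac{5\ell}{12}G(r)/G(\rho)$ for $r>\rho$. In both cases, therefore,
\[
\dot J\ge\frac\ell4-\frac{5\ell}{12}\,\frac{G(r)}{G(\rho)}.
\]
By \eqref{Vdot}, $\int_{I_\ell}G(r)\,dt\le4\ell$. Integration over compact subintervals of $I_\ell$ gives
\[
|I_\ell|\le\frac{16\rho}{\sqrt\ell}+\frac{20\ell}{3G(\rho)}.
\]
The arithmetic--geometric mean inequality for the three numbers $a(\rho)^2$, $3\rho b(\rho)$, $3\rho b(\rho)$, whose sum is $\ell/2$, shows that $\rho G(\rho)\le\rho\,a(\rho)b(\rho)\le\frac13(\ell/6)^{3/2}\le\ell^{3/2}/32$. It follows that
\begin{equation}\label{level}
|I_\ell|\le\frac{43}{6}\,\frac{\ell}{G(\rho)}.
\end{equation}

\emph{Step 3: Summation.} For each $\tau\in[0,1)$, the intervals $I_{2^{k+\tau}}$, $k\in\mathbb Z$, partition the set of times with $V>0$. By \eqref{Vb}, $I_\ell$ is empty for $\ell\ge2K(\rho_0)$. Summing \eqref{level} over the remaining levels and averaging over $\tau$ bounds the convergence time by
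\[
\frac1{\ln2}\int_0^{2K(\rho_0)}\frac{43}{6}\,\frac{d\ell}{G(K^{-1}(\ell/2))}=\frac{43}{3\ln2}\int_0^{\rho_0}\frac{dK}{G},
\]
and $43/(3\ln2)<21$. The integral is finite, because $G\ge(\beta-\beta_*)a$, $a(\rho)\ge\alpha\sqrt\rho$, and $dK/a=2\,da+6(b/a)\,d\rho+6(\rho/a)\,db$. \eop

\subsection{Fixed-Time Disturbance Observer Design}
For the injections \eqref{ab}, define
\begin{equation}\label{I}
\alpha=L_1k_1,\qquad\beta=L_2k_2,\qquad \mathcal I=\int_0^\infty\Big(\frac1{a(r)}+\frac{a'(r)}{b(r)}\Big)dr.
\end{equation}
The main result can now be stated.

\begin{Thm}\label{T2}
Consider \eqref{plant} and \eqref{obs} under Assumption~\ref{A}, with $n\ge2$, $p,q\ge1$, and $L_i,k_i,k_i''>0$, $k_i'\ge0$ for $i=1,2$. The error dynamics are fixed-time stable if and only if
\begin{equation}\label{main}
L_2k_2>\db,\qquad L_1k_1>\sqrt{L_2k_2+\db}-\sqrt{L_2k_2-\db},\qquad 1<p<q.
\end{equation}
In that case, with $\beta_*$ from \eqref{star}, the worst-case convergence time satisfies
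\begin{equation}\label{two}
\frac{\mathcal I}{11}\le\overline T\le\frac{126\,(q+1)}{1-\beta_*/\beta}\,\mathcal I.
\end{equation}
If the gain inequalities in \eqref{main} do not both hold, then there are admissible disturbances and solutions, starting arbitrarily close to the origin, with $\hat f_d(t)\ne f_d(t)$ for all $t\ge0$.
\end{Thm}

\textbf{Proof:} The integral $\mathcal I$ always converges at zero. At infinity, its two terms are of the orders $r^{-p}$ and $r^{p-q-1}$. Hence $\mathcal I<\infty$ exactly when $1<p<q$.

\emph{Step 1: Sufficiency and the upper bound.} Under \eqref{main}, Theorem~\ref{T1} applies. Since $b-\beta_*\ge(1-\beta_*/\beta)b$ and $rb'\le qb$,
\[
\frac{K'}{a(b-\beta_*)}\le\frac1{1-\beta_*/\beta}\Big(\frac{2a'}{b}+\frac{6(q+1)}{a}\Big).
\]
Letting $\rho_0\to\infty$ in \eqref{time} gives the upper bound in \eqref{two}, and hence fixed-time stability.

\emph{Step 2: The lower bound and necessity of $1<p<q$.} It is shown that $\mathcal I\le11\overline T$ for all parameters, using only $f_d=0$. Let $B(r)=\int_0^rb$, and define $\rho(t)\ge r(t)$ by $B(\rho)=B(r)+\frac12\|v\|^2$. Almost everywhere before the origin is reached, $b(\rho)\dot\rho=-a(r)b(r)$, so $\dot\rho\ge-a(\rho)$. Since $\rho(0)$ is arbitrary,
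\begin{equation}\label{low1}
\int_0^\infty\frac{dr}{a}\le\overline T.
\end{equation}
A scalar bound of this type is given in \cite[Prop.~4.1]{predef}.

Let $O=\{r>0:aa'>4b\}$, and let $[\rho_1,\rho_2]\subset O$ with $\rho_1<\rho_2$. Consider a solution $x=\xi e$, $v=\nu e$ along a fixed unit vector $e$, with $\xi(0)=0$ and $2\nu(0)=a(\rho_2)$. As long as $2\nu\ge a(\rho_1)$, one has $\xi>0$ for $t>0$ and $\dot\nu=-b(\xi)$. During this time, $a(\xi)<2\nu$. Indeed, at a first time of equality, $\xi$ would lie in $[\rho_1,\rho_2]$, and
\[
\frac d{dt}\big(2\nu-a(\xi)\big)=-2b(\xi)+\tfrac12a(\xi)a'(\xi)>0,
\]
which is impossible. Thus $\zeta=a^{-1}(2\nu)>\xi$ and $a'(\zeta)\dot\zeta\ge-2b(\zeta)$. The time needed for $\zeta$ to fall from $\rho_2$ to $\rho_1$ is therefore at least $\frac12\int_{\rho_1}^{\rho_2}a'/b$. It follows that the integral of $a'/b$ over each component of $O$ is at most $2\overline T$.

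The function $aa'-4b$ is a linear combination of powers with nonnegative exponents, and only the exponents $0$, $1$ and $q$ can have negative coefficients. If it vanishes identically, $O$ is empty. Otherwise, by Lemma~\ref{L1}, it has at most five positive zeros, counted with multiplicity. Each gap between components of $O$ accounts for at least two of them, so $O$ has at most three components. Outside $O$, $a'/b\le4/a$. With \eqref{low1}, this gives $\mathcal I\le(1+6+4)\overline T$.

\emph{Step 3: Necessity of the gain inequalities.} Suppose that \eqref{C} fails, so that $D(\alpha,\beta)\le\db$ by \eqref{equiv}. Identify a plane in $\mathbb R^n$ with $\mathbb C$, and let
\[
\omega=\sqrt{\max\{\beta-\alpha^2/2,\,0\}},\qquad\Omega=4b(1)/\delta.
\]
For constants $\gamma>0$ and $\lambda_0\in(0,1]$ to be chosen, consider the spiral
\[
x=\lambda^2e^{\ii\theta},\qquad\lambda=\lambda_0e^{-\gamma t},\qquad\dot\theta=\frac\omega\lambda+\Omega,\qquad\theta(0)=0.
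\]
The first equation of \eqref{err} holds with
\[
v=\lambda W(\lambda)e^{\ii\theta},\qquad W(\lambda)=\frac{a(\lambda^2)}{\lambda}+\ii\omega+(\ii\Omega-2\gamma)\lambda.
\]
Since $p\ge1$, $W$ is $C^1$ on $[0,1]$, with $W(0)=\alpha+\ii\omega$. Define
\[
\hat f_d(t)=\int_0^tb(\lambda^2)e^{\ii\theta}\,dt',\qquad f_d=v+\hat f_d.
\]
Then the second equation of \eqref{err} holds as well, and $\dot f_d=\Gamma(\lambda)e^{\ii\theta}$, where
\[
\Gamma(\lambda)=b(\lambda^2)+\big(\ii\omega+(\ii\Omega-\gamma)\lambda\big)W(\lambda)-\gamma\lambda^2W'(\lambda).
\]

It remains to check Assumption~\ref{A}. For fixed $\gamma$ and $\lambda\to0$,
\[
\Gamma(\lambda)=\Gamma_0+\lambda\big(C-\gamma(\alpha+3\ii\omega)\big)+o(\lambda),\qquad\Gamma_0=\beta-\omega^2+\ii\alpha\omega,
\]
where $C\in\mathbb C$ does not depend on $\gamma$. Direct substitution gives
\[
|\Gamma_0|=D(\alpha,\beta),\qquad\operatorname{Re}\big(\overline{\Gamma_0}\,(\alpha+3\ii\omega)\big)=\alpha(\beta+2\omega^2)>0.
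\]
Fix $\gamma$ so large that $|\Gamma|^2$ has a negative derivative at $\lambda=0$. For all sufficiently small $\lambda_0$, one then has $\|\dot f_d\|\le|\Gamma_0|\le\db$ and $\|v\|\le\delta/2$ for all $t\ge0$.

The function $\psi=b(\lambda^2)/\dot\theta$ is positive and nonincreasing in $t$. Integration by parts in $\hat f_d=\int_0^t\psi\,\dot\theta e^{\ii\theta}dt'$ gives
\[
\|\hat f_d(t)\|\le\psi(0)+\psi(t)+\int_0^t|\dot\psi|\,dt'=2\psi(0)\le\frac{2b(1)}{\Omega}=\frac\delta2.
\]
Hence $\|f_d\|\le\delta$, and $f_d$ is admissible. Since $\operatorname{Im}W>0$ for $\lambda>0$, the error $v$ never vanishes. The initial error tends to zero with $\lambda_0$. \eop

Step 3 does not use the positivity of $k_i''$. Together with Theorem~\ref{T1}, it therefore also settles the homogeneous case.

\begin{Cor}\label{C1}
Let $n\ge2$ and $\alpha,\beta>0$. Under Assumption~\ref{A}, the multivariable super-twisting algorithm
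\[
\dot x=-\alpha\lceil x\rfloor^{1/2}+v,\qquad\dot v=-\beta\lceil x\rfloor^0+\dot f_d
\]
is finite-time stable if and only if \eqref{C} holds.
\end{Cor}

The parameter scaling used for scalar differentiators in \cite[Prop.~4.4]{predef} now gives a tuning rule on the whole stability region.

\begin{Cor}\label{C2}
In the setting of Theorem~\ref{T2}, assume \eqref{main}, and let $T_+$ be the upper bound in \eqref{two}. Given $T_c>0$, choose $\kappa\ge T_+/T_c$ and replace $(k_1',k_1'',k_2',k_2'')$ by
\[
\big(\kappa k_1',\ \kappa^{2p-1}k_1'',\ \kappa^2k_2',\ \kappa^{2q}k_2''\big).
\]
The resulting observer has $\overline T\le T_c$.
\end{Cor}

\textbf{Proof:} The new injections are $a(\kappa^2r)/\kappa$ and $b(\kappa^2r)$. Thus $\alpha$, $\beta$ and $\beta_*$ are unchanged, and $\mathcal I$ is divided by $\kappa$. \eop

\begin{Rem}
Only Step 3 of the proof of Theorem~\ref{T2} uses $n\ge2$. For $n=1$, condition \eqref{main} remains sufficient and \eqref{two} remains valid under it, but necessity of the second gain inequality is not claimed. The sufficiency proofs use only that $f_d$ is Lipschitz with constant $\db$. The numerical constants in \eqref{time} and \eqref{two} have not been optimized.
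\end{Rem}

\section{Examples}
This section evaluates the conditions for published gains. All values are computed from the formulas above.

\subsection{Quadrotor Observer}
The experiments in \cite{xu} use $n=3$, $L_1=L_2=1$, $k_i=2$, $k_i'=0.6$, $k_i''=3$ and $d_\infty=1/3$. Thus $p=3/2$, $q=2$ and $\alpha=\beta=2$, so $D(\alpha,\beta)=2$. By Theorem~\ref{T2}, this observer is fixed-time stable exactly when $\db<2$. Since $\alpha^2=2\beta$, the value $L_1=1$ is the smallest one that retains this whole range. For a smaller bound such as $\db=1$, with the other gains unchanged, the exact requirement is $L_1>(\sqrt3-1)/2\approx0.366$.

\subsection{Super-Twisting Gains}
Table~\ref{tab} compares \eqref{C} with the closed-form sufficient condition of \cite{sh17}, which is proved there for $n=1$. In particular, the common scalar tuning $\alpha=1.5\sqrt{\db}$, $\beta=1.1\db$ is valid in every dimension, and it stays valid when arbitrary terms of the form \eqref{ab} with nonnegative coefficients are added.

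\begin{table}[ht]
\caption{Thresholds for $\alpha/\sqrt{\db}$, Rounded to Three Decimals}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
$\beta/\db$ & $1.1$ & $2$ & $5$\\
\midrule
Sufficient condition of \cite{sh17}, $n=1$ & $1.449$ & $1.732$ & $2.449$\\
Exact condition \eqref{C}, every $n\ge2$ & $1.133$ & $0.732$ & $0.449$\\
\bottomrule
\end{tabular}
\end{table}

The threshold has a geometric meaning. If $\alpha^2<2\beta$ and $\omega^2=\beta-\alpha^2/2$, then every circle $x=\lambda^2e^{\ii\omega t/\lambda}$ with constant $\lambda>0$ is a trajectory of the super-twisting algorithm. It is driven by a rotating disturbance with $\|\dot f_d\|=D(\alpha,\beta)$. Corollary~\ref{C1} shows that no disturbance with a smaller derivative bound can prevent finite-time convergence.

\section{Conclusion}
This paper gives a closed-form necessary and sufficient condition for fixed-time stability of the observer \eqref{obs} in every dimension $n\ge2$. The condition on the gains is the same as for finite-time stability of the multivariable super-twisting algorithm, so the linear and higher-degree terms neither enlarge nor shrink the admissible range of $(\alpha,\beta)$. Explicit bounds on the convergence time hold throughout the stability region and allow any deadline to be assigned. The analysis concerns the continuous-time observer with scalar gains and exact measurements. Matrix gains, measurement noise and the interconnection with a predictive controller are left for future work.

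\end{document}
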